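# Coresets for Minimum Enclosing Balls over Shuffled Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

The AOMEB algorithm of Wang, Li, and Tan builds a $(\sqrt2+\varepsilon)$-coreset for the minimum enclosing ball (MEB) by keeping every point that lies outside the $(1+\varepsilon)$-expansion of its current ball. Unlike the earlier blurred ball cover, it keeps no archive of previous balls. This paper asks what dropping the archive costs when the input is randomly shuffled. We show that the worst-case expected size of the AOMEB coreset on $n$ shuffled points is $\min\{n,\sqrt{n/\varepsilon},1/\varepsilon^2\}$, up to subpolynomial factors in $n$. With the archive, the size falls to $O(\varepsilon^{-1}\log^2 n)$. We then give an algorithm, VoteMEB, that with high probability maintains a $(\sqrt2+\varepsilon)$-coreset for the latest $N$ points of a shuffled stream while storing $O(\varepsilon^{-1}\log^2N)$ points. This is optimal up to the logarithmic factors, and it is independent of the dimension and the spread. The dimension-free bounds extend to kernelized MEB.

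## 1 Introduction

A subset $S$ of a point set $P$ is a $\mu$-coreset for $\mathsf{MEB}(P)$ if $\mathsf{MEB}(S)$, expanded by a factor $\mu$, covers $P$. Agarwal and Sharathkumar [1] maintain a $(\sqrt2+\varepsilon)$-coreset in one pass. Their *blurred ball cover* holds an archive of balls and discards a point if any of them nearly covers it. Wang, Li, and Tan [14] showed that testing only the latest ball gives the same ratio. Their algorithm, AOMEB, keeps $O(\varepsilon^{-2}\log\theta)$ points, where the spread $\theta$ is the ratio of the largest to the smallest positive distance. On top of it they built SWMEB, which attains this ratio over a window of $N$ points in space proportional to $\sqrt N$.

These bounds concern adversarial orders, whereas every dataset in the experiments of [14] is shuffled. With the parameters used there, $\varepsilon=10^{-3}$ and $N=10^5$, the size bound of AOMEB even exceeds the window. It is therefore natural to ask what shuffling guarantees.

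The MEB of $t$ random points, expanded by $1+\varepsilon$, misses the next point with probability $O(1/(\varepsilon t))$. This suggests a coreset of size $O(\varepsilon^{-1}\log n)$. However, AOMEB remembers only the points that it missed, and these are not a random sample. We show that the suggested bound is false by a polynomial factor, and that the archive repairs it up to a logarithm.

**Our Results.** Let $m$ be the dimension and $\kappa=\min\{m+1,3/\varepsilon\}$.

- In Section 3.1, we prove that AOMEB keeps $O(\min\{\sqrt{n\kappa\log n},\ \varepsilon^{-2}\log n\})$ of $n$ shuffled points in expectation. With an archive it keeps $O(\kappa\log^2n)$.
- In Section 3.2, we construct inputs on which AOMEB keeps $\min\{n,\sqrt{n/\varepsilon},\varepsilon^{-2}\}^{1-o(1)}$ points, for all $n$ and $\varepsilon$. At $n\approx\varepsilon^{-3}$, dropping the archive thus costs a factor $\varepsilon^{-1+o(1)}$.
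- In Section 3.3, we show that for $\varepsilon=0$ and fixed $m\ge 2$ the worst-case expected size is $(\log n)^{\Theta(m)}$.
- In Section 3.4, we propose VoteMEB, which maintains a $(\sqrt2+\varepsilon)$-coreset over a sliding window with $O(\kappa\log^2(N/\delta))$ points and failure probability $\delta$. We also show that $\Omega(\min\{N,1/\varepsilon\})$ points are necessary.
- In Section 3.5, we carry the dimension-free results over to kernelized MEB.

## 2 Preliminaries and Related Work

**Coresets for MEB.** Let $P$ be a multiset of $n\ge2$ points in $\mathbb R^m$, with copies treated as distinct items. Let $\varepsilon\in[0,1)$, and write $\mu\cdot B(c,r)=B(c,\mu r)$. A set $S$ *covers* $p$ if $p\in(1+\varepsilon)\cdot\mathsf{MEB}(S)$. The *violators* $V(S)$ are the points of $P$ that $S$ does not cover, and $V(\varnothing)=P$.

We use the standard optimality condition for MEB. A ball $B(c,r)\supseteq S$ equals $\mathsf{MEB}(S)$ if and only if $c$ is a convex combination $\sum_q\alpha_qq$ of points of $S$ on its boundary. At most $m+1$ weights need to be positive, and for every $x$,

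$$\sum_q\alpha_q\|q-x\|^2=r^2+\|c-x\|^2. \tag{1}$$

**Lemma 1 ([1, 14]).** *Let $G\subseteq S$ have MEBs $B(c,r)$ and $B(c',r')$. Then $r^2+\|c-c'\|^2\le r'^2$, and every point covered by $G$ lies in $(\sqrt2+\varepsilon)\cdot\mathsf{MEB}(S)$.*

*Proof.* Apply (1) to $G$ with $x=c'$. A point $p$ covered by $G$ then satisfies $\|p-c'\|\le r+\|c-c'\|+\varepsilon r\le(\sqrt2+\varepsilon)r'$. ∎

**Lemma 2.** *If $G\neq\varnothing$ does not cover $q$, then adding $q$ multiplies the MEB radius by at least $1+\varepsilon^2/4$. In any set $Y$ of at least two points, at most $\kappa$ points $q$ are not covered by $Y\setminus\{q\}$.*

*Proof.* Let $B(c,r)$ and $B(c',r')$ be the MEBs of $G$ and $G\cup\{q\}$. Put $\Delta=\|q-c\|>(1+\varepsilon)r$ and $u=\|c-c'\|$. We have $r'\ge\sqrt{r^2+u^2}$ and $r'\ge\Delta-u$. The two bounds agree at $u_0=(\Delta^2-r^2)/(2\Delta)\le\Delta/2$. Using the first for $u\ge u_0$ and the second otherwise, we get

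$$r'\ge\frac{\Delta^2+r^2}{2\Delta}\ge\Big(1+\frac{\varepsilon^2}4\Big)r,\qquad r'^2+u^2-r^2\ge2u_0^2.$$

Let $\alpha$ be the weight of $q$ in $c'$. Equation (1) with $x=c$ gives $r'^2+u^2\le(1-\alpha)r^2+\alpha\Delta^2$. Hence $\alpha\ge\frac12(1-r^2/\Delta^2)$, which is positive and at least $\varepsilon/3$. The second claim follows by fixing weights for $\mathsf{MEB}(Y)$ with at most $m+1$ positive entries. ∎

**Shuffled Stream Model.** An adversary chooses $P$, and its points arrive in a uniformly random order $p_1,\dots,p_n$. Our upper bounds also apply to i.i.d. streams, by conditioning on the multiset drawn. The window $W_t$ consists of the latest $\min\{t,N\}$ points, where $N\ge2$. We assume that MEBs of stored sets are computed exactly.

**Related Work.** For adversarial append-only streams, Halldórsson, Matsakis, and Veselý [8] maintain a $(\sqrt2+\varepsilon)$-coreset with $O(\varepsilon^{-2}\log\frac1\varepsilon)$ points. They also prove an $\Omega(1/\varepsilon)$ lower bound for farthest neighbors, whose construction we adapt in Theorem 6. For adversarial sliding windows, [14] obtains coresets of ratio $9.66+\varepsilon$ in space independent of $N$. Giliberti, Hajiaghayi, and Monemizadeh [7] maintain an enclosing ball, rather than a coreset, of the optimal ratio $2/\sqrt e+\varepsilon$, using $m(1/\varepsilon)^{O(1/\varepsilon)}\log\theta$ words.

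Violators of an unbiased sample are counted by the sampling lemma of Clarkson [4] and Gärtner and Welzl [6]. The second part of Lemma 2 is a margin version of it, similar to leave-one-out bounds for support vector machines [13]. For adaptively biased samples, the closest work is by Block, Rakhlin, and Shetty [2]. They prove a square-root error rate for empirical risk minimization on smoothed data, and the same phenomenon underlies Theorem 1. In their lower bound, an adversary changes the distribution over time. In ours, the input is fixed and the bias comes from the motion of the ball.

The related pivoting process that keeps only a basis takes $\Theta(\log^2n)$ steps in the worst case in the plane [5]. It can take $\Omega(\log^dn)$ steps in dimension $d$ [9]. Finally, the levels of VoteMEB follow the idea of repeatedly removing a covered fraction of the points, as in the dynamic structures of [3, 7]. Feeding each level with filtered examples comes from boosting [12].

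## 3 Algorithms and Analysis

We first bound the size of the AOMEB coreset from above and below, and then turn to sliding windows.

### 3.1 The AOMEB Algorithm

AOMEB starts with $S=\varnothing$ and *accepts* an arriving point, that is, adds it to $S$, if $S$ does not cover it. *AOMEB with an archive* accepts a point only if no current or earlier version of $S$ covers it. It stores one extra ball per accepted point. By Lemma 1, both algorithms return a $(\sqrt2+\varepsilon)$-coreset for every order.

**Theoretical Analysis.** We first show that a small family of sets separates every $S$ from its violators. The proof uses Maurey's sampling argument [11] followed by perceptron steps [10]. This two-stage approximation is modeled on product bounds for entropy numbers [15]. Sampling alone would give the exponent $1/\varepsilon^2$, which is too weak here.

**Lemma 3.** *There is a family $\mathcal U$ of at most $(n+1)^{6\kappa}$ subsets of $P$ such that every $S\subseteq P$ has some $U\in\mathcal U$ with $V(S)\subseteq U\subseteq P\setminus S$.*

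*Proof.* It suffices to describe $U$ by a list of at most $6\kappa$ points of $P$. If $\kappa=m+1$, take $U=V(S)$, which is determined by at most $m+1$ points. Otherwise $\kappa=3/\varepsilon$. If $S$ is empty or has radius zero, then $V(S)$ is determined by at most one point.

Now let $\mathsf{MEB}(S)=B(c,r)$ with $r>0$. The average of $\lceil1/\varepsilon\rceil$ independent samples from the weights $\alpha_q$ has expected squared distance at most $\varepsilon r^2$ from $c$. Start from such an average $x$ with $\|x-c\|^2\le\varepsilon r^2$, and let $\rho=\operatorname{diam}(S)/2\in[r/2,r]$.

While some $s\in S$ and $v\in V(S)$ satisfy $\|v-x\|\le\|s-x\|$, replace $x$ by $x-\frac{\varepsilon\rho}2a$, where $a=(v-s)/\|v-s\|$. With $\Delta=\|v-c\|$, the condition implies $2\langle v-s,x-c\rangle\ge\Delta^2-r^2$. Since $\|v-s\|\le\Delta+r$, we obtain $\langle a,x-c\rangle\ge\varepsilon r/2$. Each step therefore decreases $\|x-c\|^2$ by at least

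$$\tfrac{\varepsilon^2}4(2\rho r-\rho^2)\ge\tfrac3{16}\varepsilon^2r^2,$$

so there are at most $16/(3\varepsilon)$ steps.

At the end, let $U$ consist of the points strictly farther from $x$ than the farthest point of $S$. This set is described by the initial sample, a diametral pair, that farthest point, and two points per step. These are at most $18/\varepsilon$ points. ∎

We realize the shuffle by giving each point an independent exponential arrival time of rate 1. Let $S_t$ be the coreset at time $t$. Let $A_t\subseteq V(S_t)$ consist of the points that have not arrived and would be accepted if they arrived now. Acceptances then occur at rate $|A_t|$. Define the *exposure* of a point by

$$\phi_t(p)=\int_0^t\mathbf 1[p\in A_s]\,ds,$$

and put $\Lambda=\ln(n|\mathcal U|)=O(\kappa\log n)$.

**Lemma 4.** *With or without the archive, there is a stopping time $\tau$ with $\Pr[\tau<\infty]\le1/n$ such that $\sum_{p\in A_t}\phi_t(p)\le\Lambda$ for all $t<\tau$.*

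*Proof.* Fix $U\in\mathcal U$. Points of $U$ are accepted at rate $|A_t\cap U|$, which is the derivative of $\sum_{p\in U}\phi_t(p)$. Thus

$$\mathbf 1[U\cap S_t=\varnothing]\cdot\exp\Big(\sum_{p\in U}\phi_t(p)\Big)$$

is a nonnegative martingale starting at 1. It reaches $e^\Lambda$ with probability at most $e^{-\Lambda}$. Let $\tau$ be the first time this happens for some $U$. Before $\tau$, apply Lemma 3 to $S_t$. ∎

The event $\tau<\infty$ contributes at most 1 to $\mathbb E|S|$. In the upper bounds below, it therefore suffices to count acceptances before $\tau$.

**Theorem 1.** *On a shuffled stream, AOMEB satisfies $\mathbb E|S|=O(\sqrt{n\kappa\log n})$. If $\varepsilon>0$, it also satisfies $\mathbb E|S|=O(\varepsilon^{-2}\log n)$.*

*Proof.* The expected number of acceptances before $\tau$ is $\mathbb E\int_0^\tau|A_t|\,dt$. Fix an integer $i\ge0$, and let $\psi_p$ be the exposure that $p$ gains during $I=[i,i+1]\cap[0,\tau)$. Then

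$$\frac12\sum_p\psi_p^2\le\int_I\sum_{p\in A_t}\phi_t(p)\,dt\le\Lambda.$$

Only the $n_i$ points that have not arrived by time $i$ can gain exposure. By Cauchy–Schwarz, $\int_I|A_t|\,dt=\sum_p\psi_p\le\sqrt{2\Lambda n_i}$. Since $\mathbb En_i=ne^{-i}$, summing over $i$ gives $\mathbb E|S|\le1+4\sqrt{\Lambda n}$.

For the second bound, let $R_j=\max_{i\le j}\|p_i-p_1\|$, and let $r_j$ be the radius of the coreset after $j$ points. Lemma 1 gives $r_j\le R_j\le4r_j$. By Lemma 2, only $O(\varepsilon^{-2})$ points are accepted while $R_j$ stays constant. Finally, $R_j>R_{j-1}$ has probability at most $1/(j-1)$. ∎

Splitting the range of integration at $1/n$ and $n$ shows that, for $a>0$,

$$\int_0^\infty\min\{ne^{-s},a/s\}\,ds\le2+2a\ln n. \tag{2}$$

**Theorem 2.** *On a shuffled stream, AOMEB with an archive satisfies $\mathbb E|S|=O(\kappa\log^2n)$.*

*Proof.* With the archive, $A_t$ only shrinks, so each of its points has exposure exactly $t$. Lemma 4 gives $|A_t|\le\Lambda/t$ before $\tau$. We also have $\mathbb E|A_t|\le ne^{-t}$, and (2) completes the proof. ∎

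### 3.2 Hard Inputs for AOMEB

We now show that Theorem 1 is nearly tight in high dimensions.

**Theorem 3.** *For every $\eta\in(0,1)$ there is $c_\eta>0$ with the following property. For all $n\ge2$ and $\varepsilon\in(0,1)$, there is a multiset of $n$ points in some Euclidean space on whose shuffle AOMEB satisfies*

$$\mathbb E|S|\ge c_\eta\min\{n,\sqrt{n/\varepsilon},\varepsilon^{-2}\}^{1-\eta}.$$

We first reduce the task to designing linear constraints that arrive by Poisson processes.

Let $H$ be a finite feasible family of constraints $\langle a_h,x\rangle\ge\beta_h$ in $\mathbb R^d$. For $A\subseteq H$, let $x(A)$ be the minimum-norm point satisfying $A$. By the KKT conditions, $x(A)=\sum_{h\in A}\alpha_ha_h$, where the multipliers $\alpha_h\ge0$ vanish on slack constraints. Call $H$ *admissible* if $\frac12\le\|a_h\|\le2$ and $|\beta_h|\le\frac14$ for all $h$, and every $A$ has multipliers of sum at most $\frac14$.

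**Lemma 5.** *For admissible $H$, there are points $p_h$ and two anchors $\pm o$ in $\mathbb R^{d+1}$ with the following property. For every $A\subseteq H$, the set $S=\{\pm o\}\cup\{p_h:h\in A\}$ satisfies:*

1. *If $x(A)$ satisfies $h$, then $p_h\in\mathsf{MEB}(S)$.*
2. *If $\beta_h-\langle a_h,x(A)\rangle$ is positive and at least $8\varepsilon$, then $S$ does not cover $p_h$.*

*Proof.* Let $o$ be a unit vector orthogonal to $\mathbb R^d$. Choose $\rho_h\in[\frac12,2]$ with $\rho_h-1/\rho_h=2\beta_h/\|a_h\|$. Put $\gamma_h=\rho_h/\|a_h\|\ge\frac14$ and $p_h=\gamma_ha_h$. For $x\in\mathbb R^d$,

$$\|p_h-x\|^2-(1+\|x\|^2)=2\gamma_h(\beta_h-\langle a_h,x\rangle). \tag{3}$$

Take $x=x(A)$. The ball $B(x,\sqrt{1+\|x\|^2})$ contains $S$, with the anchors and the points of tight constraints on its boundary. We have $x=\sum(\alpha_h/\gamma_h)p_h$, and these weights sum to at most 1. Splitting the remaining weight equally between the anchors shows that this ball is $\mathsf{MEB}(S)$.

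Since $\|x\|\le\frac12$, expansion by $1+\varepsilon$ adds at most $15\varepsilon/4$ to its squared radius. Both claims now follow from (3). ∎

In a *Poisson run*, AOMEB starts from $S=\{\pm o\}$. During $[0,1]$, copies of each $p_h$ arrive by independent Poisson processes of rates $\nu_h$. We identify $h$ with $p_h$.

**Lemma 6.** *Let $\nu\ge\max\{1,\sum_h\nu_h\}$. Suppose a Poisson run accepts each constraint of $H'\subseteq H$ with probability at least $\pi$. Then for every $n\ge12\nu/\pi$, the shuffle of some multiset of $n$ points gives $\mathbb E|S|\ge\pi|H'|/6$.*

*Proof.* Give each anchor rate $\nu$, run all processes forever, and start AOMEB from the empty set. With probability at least $1/3$, both anchors appear before any constraint. Conditioned on this event, a Poisson run begins when both have appeared, and the expected number of arrivals up to its end is at most $3+3\nu\le6\nu$. This number exceeds $n$ with conditional probability at most $\pi/2$.

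Hence each $h\in H'$ is accepted among the first $n$ arrivals with probability at least $\pi/6$. These arrivals are i.i.d., so their order is uniform given their multiset. Averaging over the multiset proves the lemma. ∎

**The Construction.** Take an ordered complete $b$-ary tree of depth $D\ge1$, where $b\ge2$, and write $|v|$ for the depth of $v$. Each non-root node has a *gate*, a group of constraints that has almost no effect until all of them have been accepted. Completing a gate starts the gates of the node's children. Later siblings have larger gates and so tend to finish later. The solution therefore visits many leaves, and at each one it violates $K$ new constraints.

Assume that

$$512\,b\,4^b(2048b)^D\varepsilon\le1,\qquad256\cdot8^DK\varepsilon\le1. \tag{4}$$

Put $\mu=8^{-D-2}$ and $\sigma_\ell=16\varepsilon(32b)^{D-\ell}$. Then (4) is equivalent to

$$16b^24^b8^D\sigma_1\le\mu,\qquad4K\varepsilon\le\mu. \tag{5}$$

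The variables are as follows.

- Each internal node $u$ has a scalar $y_u$.
- Each node $v$ that is the $k$-th child of its parent has a scalar $z_v$ and a vector $w_v\in\mathbb R^{2^k}$. At the root, $z$ is the constant 1.
- Each leaf $v$ also has a vector $\xi_v\in\mathbb R^K$.

We use the following norm, which is Euclidean after rescaling the coordinates:

$$\|x\|^2=\sum_{v\ne\mathrm{root}}\big(\mu\sigma_{|v|}z_v^2+\|w_v\|^2\big)+\sum_{u\text{ internal}}\frac{2\mu\sigma_{|u|+1}}{b}\,y_u^2+\sum_{v\text{ leaf}}\|\xi_v\|^2.$$

For the $k$-th child $v$ of $u$, let

$$F_v=k-2b+4bz_u-y_u-z_v,\qquad f_{v,j}=\mathbf e_j-2^{-k}\mathbf 1\in\mathbb R^{2^k}.$$

The *gate constraints* of $v$ are $\langle f_{v,j},w_v\rangle\ge\sigma_{|v|}F_v$ for $j=1,\dots,2^k$. A leaf $v$ also has the *leaf constraints* $\xi_{v,j}\ge8\varepsilon z_v$ for $j=1,\dots,K$. Let $H$ consist of all these constraints. A non-root node is *complete* in $A$ if $A$ contains all its gate constraints.

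**Lemma 7.** *The family $H$ is admissible. For every $A\subseteq H$ and every node $v$ with parent $u$, the following hold at $x(A)$.*

1. *If $u$ is an incomplete non-root node and $A$ contains no gate constraint of $v$, then all gate constraints of $v$ are satisfied.*
2. *If $z_u\ge1$ and neither $v$ nor any later sibling is complete, then each gate constraint of $v$ outside $A$ is violated by at least $8\varepsilon$.*
3. *If $z_u\ge1$, $v$ is complete, and no later sibling is complete, then $z_v\ge1$.*
4. *If $v$ is a leaf and $z_v\ge1$, then each leaf constraint of $v$ outside $A$ is violated by at least $8\varepsilon$.*

*Proof.* The system is feasible: take every $y_u$ large and all other variables zero. Let $\alpha_{v,j}$ be the gate multipliers, taken to be zero outside $A$. Put $\lambda_v=\mu^{-1}\sum_j\alpha_{v,j}$, and let $s_u$ be the sum of $\lambda_v$ over the children of $u$. Stationarity gives

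$$w_v=\sum_j\alpha_{v,j}f_{v,j},\qquad y_u=\frac b2s_u,\qquad z_u=\lambda_u-\frac{s_u}8,$$

where the last equation is for internal non-root nodes. Complementary slackness gives

$$\|w_v\|^2=\mu\lambda_v\sigma_{|v|}F_v. \tag{6}$$

In particular, $\lambda_v>0$ implies $F_v\ge0$.

*Bounds on the multipliers.* We prove from the leaves upward that

$$0\le z_v\le\lambda_v\le2z_v\quad(v\ne\mathrm{root}),\qquad s_u\le8z_u\quad(u\text{ internal}). \tag{7}$$

The multiplier of a leaf constraint equals $\xi_{v,j}$. It is zero outside $A$, and it equals $8\varepsilon z_v$ when positive. Stationarity at a leaf thus reads $\lambda_v=z_v(1+4K'\varepsilon/\mu)$, where $K'\le K$ counts its positive leaf multipliers. With (5), this proves (7) at the leaves.

At an internal node with $s_u=0$, claim (7) is immediate. If $s_u>0$, some child has $F_v\ge0$. Hence $y_u\le4bz_u$, that is, $s_u\le8z_u$. For non-root $u$, the equation $\lambda_u=z_u+s_u/8$ gives the rest of (7).

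By (7), the $\lambda_v$ at depth $\ell$ sum to at most $8^\ell$. All multipliers together therefore sum to at most

$$\mu\sum_{\ell=1}^D8^\ell+8\varepsilon K8^D\le\tfrac1{56}+\tfrac1{32}<\tfrac14.$$

In the rescaled coordinates, a gate normal has squared norm between $\frac12$ and $1+(b+1)\sigma_1/\mu$. A leaf normal has squared norm $1+4\varepsilon/\mu$. Every constant term is at most $3b\sigma_1$ in absolute value. By (5), $H$ is admissible.

*Incomplete gates.* Suppose the $j$-th gate constraint of a $k$-th child $v$ is not in $A$. Then

$$\langle f_{v,j},w_v\rangle=(w_v)_j=-2^{-k}\mu\lambda_v\le0. \tag{8}$$

Combining (6), (8), and $F_v\le4bz_u\le4b8^D$ gives $\mu\lambda_v\le4^b\sigma_1\cdot4b8^D$. By (5) and (7),

$$z_v\le\lambda_v\le\frac1{4b}\quad\text{for every incomplete }v. \tag{9}$$

*The four claims.* For claim 1, we have $z_u\le\frac14$, so $F_v\le k-b\le0$, while $w_v=0$.

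For claim 2, suppose first that an earlier sibling $v'$ has $\lambda_{v'}>0$. Then $F_v\ge F_{v'}+1-z_v\ge\frac34$. Otherwise, (9) gives $s_u\le\frac14$ and $y_u\le b/8$, and again $F_v\ge\frac34$. By (8), the violation is at least $\frac34\sigma_{|v|}\ge8\varepsilon$.

For claim 3, summing the gate constraints of $v$ gives $F_v\le0$. Suppose $z_v<1$. Each earlier sibling has $F_{v'}\le F_v-1+z_v<0$, so $\lambda_{v'}=0$. By (7) and (9), $s_u<\frac94$, and so $y_u<9b/8$. But then $F_v>2b-9b/8>0$, a contradiction.

Claim 4 holds because $\xi_{v,j}=0$ for a constraint outside $A$. ∎

*Proof of Theorem 3.* Let $T_\ell=(b+1)^{-\ell}$. Give every constraint belonging to a node of depth $\ell$ the rate $(\ln2)/T_\ell$. The total rate is at most $\nu=(2b^2)^D(2^{b+1}+K)$.

Fix a root-to-leaf path $v_0,\dots,v_D$, where $v_\ell$ is the $k_\ell$-th child of its parent. Put $t_0=0$. Let $t_\ell$ be the first time by which every gate constraint of $v_\ell$ has arrived after $t_{\ell-1}$. Let $\mathcal E_\ell$ be the event that

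- $t_\ell\le t_{\ell-1}+k_\ell T_\ell$, and
- each later sibling of $v_\ell$ has a gate constraint with no arrival in $I_\ell=(t_{\ell-1},\,t_{\ell-1}+(k_\ell+1)T_\ell]$.

Different depths use independent processes. Writing $k=k_\ell$, the probability of $\mathcal E_\ell$ given the processes at smaller depths is

$$(1-2^{-k})^{2^k}\prod_{j=1}^{b-k}\Big(1-(1-2^{-k-1})^{2^{k+j}}\Big)\ge\frac14\prod_{j\ge1}\big(1-e^{-2^{j-1}}\big)\ge\frac18.$$

Suppose all these events occur. We claim that $v_\ell$ becomes complete exactly at time $t_\ell$, and that $z_{v_\ell}\ge1$ throughout $[t_\ell,t_\ell+T_\ell]$. At the root, only the second statement is needed, and it is trivial.

For the inductive step, $(k_\ell+1)T_\ell\le T_{\ell-1}$ gives $z_{v_{\ell-1}}\ge1$ throughout $I_\ell$. By Lemmas 5 and 7(1), no gate constraint of a child of $v_{\ell-1}$ is accepted before $t_{\ell-1}$. Hence no later sibling of $v_\ell$ is complete during $I_\ell$. By Lemma 7(2), each gate constraint of $v_\ell$ is accepted on its first arrival in $I_\ell$. Since $[t_\ell,t_\ell+T_\ell]\subseteq I_\ell$, Lemma 7(3) finishes the step.

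Each leaf constraint of $v_D$ arrives during $[t_D,t_D+T_D]\subseteq[0,1]$ with probability $\frac12$. By Lemma 7(4), it is then accepted unless it was accepted earlier. Thus Lemma 6 applies to the $b^DK$ leaf constraints with $\pi=8^{-D}/2$.

It remains to choose the parameters. Write $\min\{n,\sqrt{n/\varepsilon},\varepsilon^{-2}\}=QZ$, where $Q=\min\{n,1/\varepsilon\}$. Then $1\le Z\le Q$ and $QZ^2\le n$. Fix $b$ with $b/64\ge(2048b)^{1-\eta}$, and put $C=512\,b\,4^b$.

- **Case 1 ($Z<2048bC$).** Take $\lceil Q/2\rceil$ orthonormal vectors, padded with copies. After $j<1/(2\varepsilon)$ of them have been accepted, the squared radius is $1-1/j$, and a new one has squared distance $1+1/j$ from the center. It is therefore accepted too. Hence $|S|\ge Q/2=\Omega_\eta(QZ)$.

- **Case 2 ($Z\ge2048bC$).** Let $D$ be maximal with $C(2048b)^D\le Z$, and let $K=\lfloor Q/(256\cdot8^D)\rfloor\ge2^{b+1}$. Then (4) holds, and $12\nu/\pi\le Q(2b^2)^D\le QZ^2\le n$. Lemma 6 gives

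$$\mathbb E|S|\ge\frac{(b/8)^DK}{12}\ge\frac{(b/64)^DQ}{6144}\ge\frac Q{6144}\Big(\frac Z{2048bC}\Big)^{1-\eta}.$$

In both cases, $\mathbb E|S|=\Omega_\eta((QZ)^{1-\eta})$. ∎

Theorems 1 and 3 give three regimes, up to subpolynomial factors in $n$. The worst-case size is $n$ for $n\le1/\varepsilon$, it is $\sqrt{n/\varepsilon}$ for $1/\varepsilon\le n\le\varepsilon^{-3}$, and it is $\varepsilon^{-2}$ beyond that.

### 3.3 AOMEB in Fixed Dimension

For $\varepsilon=0$, an adversarial order makes AOMEB keep every point, even on a line. Shuffling reduces this to a polylogarithmic number.

**Theorem 4.** *Let $\varepsilon=0$ and fix $m\ge2$. The largest value of $\mathbb E|S|$ over shuffled multisets of $n$ points in $\mathbb R^m$ is $O(\log^{2m+2}n)$ and $\Omega(\log^{m-1}n)$.*

*Proof.* **Upper bound.** Put $d=m+1$ and use the notation of Section 3.1. A point $p$ accepted at time $t$ is a *follower* of a time $t'<t$ if $\phi_t(p)\ge(t-t')/d$. At time $t'+s<\tau$, at most $d\Lambda/s$ points of $A_{t'+s}$ have this much exposure. By (2), each stopping time has at most $\Gamma=2+2d\Lambda\ln n$ followers before $\tau$ in conditional expectation.

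Consider any acceptance. The new ball is the MEB of $j\le d$ accepted points $q_1,\dots,q_j$, with arrival times $t_1>\dots>t_j>t_{j+1}:=0$, where $q_1$ is the new point. Every earlier ball is smaller, so it misses one of these points, and that point has not yet arrived. Hence at each time in $(t_{i+1},t_1)$, one of $q_1,\dots,q_i$ gains exposure. One of them is therefore a follower of $t_{i+1}$.

Apply this first with $i=j$. Whenever it yields $q_{i'}$ with $i'>1$, apply it again with $i=i'-1$. We reach $q_1$ from time 0 by a chain of at most $d$ points, each a follower of the preceding arrival time. Counting chains gives $\mathbb E|S|\le1+\sum_{r=1}^d\Gamma^r=O(\log^{2d}n)$.

**Lower bound.** Now put $d=m-1$ and take an ordered complete $b$-ary tree of depth $d$, where $b\ge2$. Let $X_0=1$ and $X_\ell=(X_{\ell-1}+1)^{b^\ell+1}$. The root has value 1, and the $i$-th node $v$ from the left at depth $\ell$ has value $a(v)=(X_{\ell-1}+1)^i$. If $u$ is the parent of $v$, the constraint of $v$ is

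$$x_\ell\ge a(v)\,(x_{\ell-1}-a(u)+1),\qquad\text{where }x_0=1.$$

Normalizing the constraints and shrinking all constant terms by a common factor makes this family admissible. It does not change which constraints $x(A)$ violates.

Each right-hand side is increasing in $x_{\ell-1}$ and nonpositive at $0$. Thus $x(A)$ is the least nonnegative solution, computed one coordinate at a time, and $x_\ell$ is an integer in $[0,X_\ell]$. Each constraint demands less than the value of the next node at its depth. Consequently, until $v$ or a node to its right at that depth is accepted, we have $x_{|v|}\le a(v)-1$, and all children of $v$ are satisfied.

Let $T_\ell=2^{-(b+1)\ell}$, and give each $k$-th child at depth $\ell$ the rate $2^{-k}/T_\ell$. Fix a path as before, and let $t_\ell$ be the first arrival of $v_\ell$ after $t_{\ell-1}$, with $t_0=0$. With conditional probability at least $(1-e^{-1})e^{-2}>\frac1{12}$, this arrival takes at most $2^{k_\ell}T_\ell$ time, and no later sibling arrives within $2^{k_\ell+1}T_\ell\le T_{\ell-1}$ time after $t_{\ell-1}$.

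If this happens at every depth, the preceding observation gives three statements by induction:

- the node $v_\ell$ is accepted at time $t_\ell$;
- no node of depth $\ell$ to its right is accepted by time $t_\ell+T_\ell$;
- $x_\ell=a(v_\ell)$ throughout $[t_\ell,t_\ell+T_\ell]$.

Lemma 6 therefore applies to the leaves with $\pi=12^{-d}$ and $\nu=(b2^{b+1})^d$. For large $n$, take $b=\lfloor(\log_2n)/(8d)\rfloor$ to obtain $\mathbb E|S|\ge(b/12)^d/6$. ∎

### 3.4 The VoteMEB Algorithm

An archive alone does not suffice over a sliding window, because a discarded point outlives the earlier points that cover it. VoteMEB discards a point only if *many* random groups cover it. Such a point is very likely to be covered by a later random group as well.

Let $M=\lfloor N/2\rfloor$ and $g=\lceil8\kappa\rceil$. Given $\delta\in(0,1)$, let $L$ be the smallest multiple of 4 that is at least $9\ln(2N^2/\delta)$. We divide the stream into blocks of $M$ points. Each block has a sequence of levels, which is kept while the block intersects the window.

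Level $i$ has two lists: $F_i$, of capacity $gL$, and $R_i$, of capacity $gL/4$. A full list is divided into consecutive groups of $g$ points. A full $F_i$ *votes out* a point if at least $L/2$ of its groups cover that point.

**Algorithm 1: VoteMEB, on the arrival of $p_t$**

1. **Phase 1 (filtering).** Visit levels $i=1,2,\dots$ of the current block.
   - If $F_i$ is not full, append $p_t$ to it and end the phase.
   - Otherwise, end the phase if $F_i$ votes out $p_t$.
2. **Phase 2 (renewal).** Visit levels $i=1,2,\dots$ of the previous block, if there is one, as long as $F_i$ is full.
   - If $R_i$ is not full, append $p_t$ to it.
   - End the phase if $F_i$ votes out $p_t$.
3. **Output.** Return the set $S_t$ of all stored points that belong to $W_t$.

**Theoretical Analysis.** We first prove the guarantee of VoteMEB and then show that its space is nearly optimal.

**Theorem 5.** *Fix any time $t$ in a shuffled stream. With probability at least $1-\delta$, the set $S_t$ is a $(\sqrt2+\varepsilon)$-coreset for $\mathsf{MEB}(W_t)$, and VoteMEB stores $O(\kappa\log^2(N/\delta))$ points.*

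*Proof.* Fix a block, and condition on the set of items in it and in the next block. Let $X_1$ be the set of their positions. If $F_i$ becomes full, let $X_{i+1}$ consist of the positions of $X_i$ that come after $F_i$ and whose points $F_i$ does not vote out. Otherwise let $X_{i+1}=\varnothing$.

To study level $i$, condition also on the stream up to the moment when $F_{i-1}$ becomes full, or up to the start of the block if $i=1$. The remaining items are in uniform order, and the set of those that pass the earlier levels is now fixed. So $X_i$ is a uniformly random subset, of known size, of the remaining positions. Given $X_i$, the positions of all groups of level $i$ are determined, and the items occupy $X_i$ in uniform order.

*Space.* A group of $F_i$ and the point at a later position of $X_i$ form $g+1$ exchangeable items. By Lemma 2, the group fails to cover the point with probability at most $\kappa/(g+1)\le\frac18$. By Markov's inequality, the point survives the vote with probability at most $\frac14$. Hence $\mathbb E|X_{i+1}|\le N4^{-i}$.

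At most three blocks intersect $W_t$. With probability at least $1-\delta/2$, each has at most $\lceil\log_4(6N/\delta)\rceil$ nonempty levels. Each level holds at most $5gL/4$ points, which proves the space bound.

*Approximation.* By Lemma 1, it suffices that every point of $W_t$ is stored or is covered by a group contained in $S_t$. This is immediate for a block with no expired point. At most one block is partly expired. Since $2M\le N$, its successor has arrived completely and lies in $W_t$. At level $i$ of the partly expired block, two things can go wrong.

- **$F_i$ is full but $R_i$ is not.** Then $|X_i|\ge gL$, and less than a quarter of $X_i$ lies in the next block. That block contains at least half of the remaining positions. By Hoeffding's inequality for sampling without replacement, the probability is at most $e^{-gL/8}$.

- **Both lists are full, and a point of this block that is voted out at level $i$ is covered by no group of $R_i$.** Fix its position. Condition on the point and on the unordered collection of the $5L/4$ groups. The groups of $F_i$ form a uniformly random $L$-subset of this collection. For the event to occur, at least $L/2$ groups must cover the point, and all covering groups must belong to $F_i$. The probability is at most $(4/5)^{L/2}$.

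There are at most $M$ nonempty levels and $M$ positions. The total failure probability is therefore at most $N^2e^{-L/9}\le\delta/2$. ∎

The bound on $\mathbb E|X_i|$ also shows that the two phases need $O(\log(N/\delta))$ expected amortized distance evaluations per point. In addition, each level computes $L$ MEBs of $g$ points, once.

For the lower bound, we consider algorithms that can output only input points they have retained, as in [8]. They may keep arbitrary side information.

**Theorem 6.** *Any such algorithm that returns a $(\sqrt2+\varepsilon)$-coreset for the window of every shuffled stream, in every dimension, with probability greater than $15/16$ must retain $\Omega(\min\{N,1/\varepsilon\})$ points.*

*Proof.* We may assume that $N$ and $1/\varepsilon$ are large. Choose $h\ge3$ maximal such that $2h\le N$ and $k:=2h-3\le1/(2\varepsilon)$. Let $\mathbf e_0,\dots,\mathbf e_{k+1}$ be orthonormal, and pick $J\in\{1,\dots,k+1\}$ uniformly.

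The set $T=\{\mathbf e_i:i\ne0,J\}$ lies on a sphere of radius $\rho=\sqrt{1-1/k}$ about its mean $\bar e$. Let $u$ be the unit vector from $\bar e$ toward $\mathbf e_J$, which is orthogonal to $T-\bar e$. Put

$$x=\bar e-\rho u,\qquad R=\sqrt2\rho,\qquad y_\pm=x\pm R\mathbf e_0.$$

The input consists of the $2h$ points $T\cup\{\mathbf e_J,y_+,y_-\}$. We claim that no nonempty subset $S$ without $\mathbf e_J$ is a coreset. Write $\mathsf{MEB}(S)=B(c,r)$, and note that $\sqrt2+\varepsilon<\sqrt3$.

- If $S$ contains both $y_\pm$, its MEB is $B(x,R)$. Then $\|\mathbf e_J-x\|/R>\sqrt2+1/(\sqrt2k)>\sqrt2+\varepsilon$.
- If $S$ contains neither, then $r\le\rho$ and $\|y_+-c\|\ge\sqrt3\rho$.
- If $S$ contains only one, say $y_+$, then $y_+$ lies on the boundary. The center $(2\bar e+y_+)/3$ shows that $r^2\le2R^2/3$. Evaluating (1) at $y_+$ shows that $y_+$ has weight $\alpha=1-r^2/R^2\ge\frac13$. Hence $\|y_--c\|^2=r^2+4\alpha R^2\ge3r^2$, and this distance is positive.

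With probability at least $\frac18$, the first $h$ arrivals include $\mathbf e_J$ but neither $y_+$ nor $y_-$. Given this event and those arrivals, $\mathbf e_J$ is uniform among them. An algorithm that retains at most $h/2$ points therefore fails with probability at least $\frac1{16}$. ∎

### 3.5 Generalization to Kernelized MEB

The feature vectors of a finite stream span a Euclidean space, and all our covering tests can be evaluated from kernel values. Theorems 1, 2, and 5 therefore hold in every reproducing kernel Hilbert space, with $\kappa=3/\varepsilon$.

Theorem 3 also holds for the Gaussian kernel of any fixed width. When the input is scaled toward zero, its feature distances converge to its Euclidean distances after a common rescaling. The MEB radius and the distances to the center depend continuously on pairwise distances. For $\varepsilon>0$, both conclusions of Lemma 5 decide the covering test by strict inequalities. There are only finitely many such tests, so all of them persist at a sufficiently small scale.

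### 3.6 Discussion

Our lower bounds are for worst-case multisets and do not contradict the small coresets measured in [14]. They show that shuffling alone cannot explain those measurements. We have run no experiments, and the constants in VoteMEB are too large to promise savings at the window sizes used there. Also, VoteMEB needs the random order for correctness, whereas both versions of AOMEB need it only for their size bounds.

## 4 Conclusion

We determined the worst-case size of the AOMEB coreset on shuffled streams, as a function of $n$ and $\varepsilon$, up to subpolynomial factors. The archive of old balls is unnecessary for the approximation ratio, but it can save a factor of almost $1/\varepsilon$ in space. We also showed that shuffled sliding windows admit $(\sqrt2+\varepsilon)$-coresets with a nearly optimal number of stored points. It remains open whether the loss $\eta$ in Theorem 3 can be removed, and what the exact exponent in Theorem 4 is.
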